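# Linear convergence of black-box distributed constrained optimization in high dimension needs infeasible messages

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper considers agents that minimize the average of strongly convex and smooth costs over one common closed convex set. Linearly convergent algorithms for this problem transmit gradient trackers or unprojected variables, and the question is whether transmitting feasible points could suffice. It is answered in a black-box model where the set is accessed by projections from a given feasible point, private vectors are handled by linear operations and gradient evaluations, and the dimension is unrestricted. Randomization, unlimited storage and all-to-all communication are allowed. Suppose that each agent makes $T$ projections, that infeasible vectors are exchanged at most $m$ times, and that the condition number $\kappa$ is at least 10. The optimal worst-case error is shown to be $\tau^{-(1+o(1))(m+1)}$ as $\tau=T/((m+1)\sqrt\kappa)\to\infty$. For fixed $m$, it is $\Theta((\sqrt\kappa/T)^{m+1})$. Hence, a dimension-independent linear rate requires infeasible messages in a positive fraction of the iterations. Finally, a planar example shows that PG-EXTRA and NIDS can converge only polynomially under a common constraint.

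**Keywords** constrained optimization, distributed algorithm, linear convergence, indirect projection, lower complexity bound

## 1 Introduction

Many estimation, learning and control tasks require a network of agents to minimize a sum of private costs over a closed convex set known to all of them. Two ways of handling this set have been developed. In the classical projection method, an agent projects first and then communicates, so its neighbors receive a feasible point. In the indirect projection method, it communicates the variable before projection.

The classical method goes back to the projected subgradient algorithm in [1]. It also underlies PG-EXTRA [2] and the distributed alternating direction method of multipliers (ADMM) in [3]. NIDS [4] is similar, except that gradient differences are transmitted as well. For general closed convex sets, only sub-linear rates were established in these studies.

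Later, linear convergence under a common constraint or regularizer was obtained in [5, 6] by using the unprojected variable in the dual update, and in [7–9] by transmitting a gradient tracker. Recently, Liu, Cheng, Yu and Zheng [10] combined indirect projection with implicit gradient tracking to reduce storage. They argued that classical projection cannot be used in their algorithm, since the averaged iteration would no longer contain the global gradient. A related effect in federated learning was called the curse of primal averaging in [11].

These observations concern particular algorithms, as do the impossibility results in [9]. The general lower bounds in [6, 12, 13], and the numerical counterexample to PG-EXTRA in [6], rely on nonsmooth terms that differ among the agents. Those in [14] concern centralized methods with weakened projection oracles. To our knowledge, it has remained unknown whether feasible messages can give linear convergence under one common set, and how many infeasible messages are needed if they cannot.

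This work answers both questions for the black-box algorithms of Definition 1 below, in unrestricted dimension. The contributions are as follows.

(1) With feasible messages only, every such algorithm has worst-case error $\Omega(1/T)$ after $T$ projections per agent, even for the costs $\frac12\|s-b_j\|^2$. This is the order known for different nonsmooth terms [6], so the benefit of a common set is lost. The bound covers randomized, adaptive and accelerated algorithms.

(2) For $\kappa\ge10$, upper and lower bounds are given that show each exchange of infeasible vectors to be worth exactly one more power of $\sqrt\kappa/T$. For the accelerated linear rate, one such exchange in every $\Theta(\sqrt\kappa)$ iterations is necessary and sufficient.

(3) For any constant step-sizes, a fixed problem in $\mathbb R^2$ is given on which PG-EXTRA, NIDS and the classical projection iteration considered in [10], started at zero, converge at an exactly determined polynomial rate.

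Section 2 collects the tools. Section 3 states the model and the main theorem, and derives the theorem from two lemmas. Section 4 treats the planar example, and Section 5 concludes. The lemmas are proven in Appendix A.

## 2 Preliminaries

### 2.1 Notations

The Euclidean norm and the induced matrix norm are written as $\|\cdot\|$, and the Frobenius norm as $\|\cdot\|_F$. The projection on a closed convex set $C$ is $P_C$, the $i$th unit vector is $e_i$, and $[a]_+=\max\{a,0\}$. For $b\in\mathbb R^K$, the partial sum $b_1+\dots+b_i$ is denoted by $b[i]$. A bar denotes the average over the agents.

### 2.2 Convex analysis

The first lemma is the standard description of the projection on a cone.

**Lemma 1.** Let $C$ be a closed convex cone with polar $C^\circ=\{u:u^{\mathrm T}z\le0\ \forall z\in C\}$. Then $s=P_C(u)$ if and only if $s\in C$, $u-s\in C^\circ$ and $(u-s)^{\mathrm T}s=0$.

The second is the bound for the accelerated projected gradient method FISTA [15, Theorem 4.4], combined with strong convexity.

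**Lemma 2.** Let $F$ be $\mu$-strongly convex and $L'$-smooth, and let $C$ be closed and convex. From any point of $C$, $l$ steps of FISTA with step-size $1/L'$ multiply the gap $F-\min_CF$ by at most $4L'/(\mu(l+1)^2)$.

### 2.3 Random matrix theory

Random rotations are a usual device for lower bounds [13]. The form used here follows the idea of the block Krylov reduction in [16], and a proof is included in Appendix A.

**Lemma 3.** Let $U$ be a uniformly distributed orthogonal $n\times n$ matrix. Suppose that a randomized procedure accesses $U$ through finitely many adaptive queries, of type I ($u\mapsto U^{\mathrm T}u$) or type II ($z\mapsto Uz$), with at most $Q$ of type I. Then the procedure can be coupled with an $n\times Q$ matrix $\Xi$ of independent standard normal entries so that every type I answer lies in the span of the columns of $\Xi$ and of the vectors $z$ in earlier type II queries.

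## 3 Main results

### 3.1 Problem formulation

For a fixed number $M\ge2$ of agents, consider

$$\min_{s\in S_0}\ g(s)=\frac1M\sum_{j=1}^Mg_j(s),\tag{1}$$

where $S_0\subseteq\mathbb R^n$ is closed and convex and $g_j$ belongs to agent $j$.

**Assumption 1.** Every $g_j$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^n$.

Write $\kappa=L/\mu$, let $s^*$ be the solution of (1), and put $g^*=g(s^*)$.

**Assumption 2.** The starting point $0$ lies in $S_0$, and

$$g(0)-g^*\le\frac{\mu D^2}2,\qquad\frac1M\sum_{j=1}^M\|\nabla g_j(0)-\nabla g(0)\|^2\le\mu LD^2.$$

These inequalities hold for all large $D$, so they only fix the scale. They imply $\|s^*\|\le D$.

To make the lower bound strong, the algorithms are given a central controller and a broadcast channel.

**Definition 1.** A *black-box algorithm* keeps a public list of vectors and one private list per agent, initially containing only $0$. It is directed by a randomized controller that knows $n,\mu,L,D$ and sees the public vectors in full. The controller is also told the inner products between all listed vectors, the cost values at them, and which of them lie in $S_0$. One iteration consists of four steps.

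1. The controller adds at most $2M$ arbitrary vectors to the public list.
2. Any finite number of times, agent $j$ adds to its list a linear combination of its own and the public vectors, or the gradient of $g_j$ at one of these vectors. It may publish any of its vectors that lies in $S_0$.
3. Each agent projects one of its vectors on $S_0$ and publishes the result.
4. The controller may call an *open exchange*, in which all private vectors are published.

The output $\hat s$ is any vector chosen by the controller.

Thus, infeasible private vectors are transmitted only in open exchanges. Define the optimal worst-case error

$$e(T,m)=\inf\ \sup\ \frac{\mathbb E\|\hat s-s^*\|}{D}.$$

The infimum is over black-box algorithms with at most $T$ iterations and $m$ open exchanges, whose timing may be adaptive. The supremum is over problems in all dimensions that satisfy Assumptions 1 and 2.

### 3.2 Distributed algorithm and main theorem

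The upper bound is attained by combining an increasing consensus penalty, as in [17], with a gradient correction, as in [18]. For vectors $d_j$ with $\sum_jd_j=0$ and for $\mathbf s=(s_1,\dots,s_M)\in S_0^M$, let

$$F_\rho(\mathbf s)=\frac1M\sum_{j=1}^M\Big(g_j(s_j)-d_j^{\mathrm T}s_j+\frac\rho2\|s_j-\bar s\|^2\Big).$$

In the inner product $\frac1M\sum_js_j^{\mathrm T}s_j'$, this function is $\mu$-strongly convex and $(L+\rho)$-smooth. A FISTA step reads

$$s_j\leftarrow P_{S_0}\Big(\tilde s_j-\frac{\nabla g_j(\tilde s_j)-d_j+\rho(\tilde s_j-\bar{\tilde s})}{L+\rho}\Big),$$

where $\tilde s_j$ is a linear combination of the last two values of $s_j$. Hence, it takes one iteration and uses only feasible messages.

> **Algorithm 1** Penalty method with $m$ open exchanges.
>
> I: **Input:** $\mu$, $L$, $m$ and a positive integer $I$.
>
> II: **Initialize:** $s=0$ and $d_j=0$ for all $j$.
>
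> III: **Iterative rule:** Perform the following phase $m+1$ times.
>
> (a) Set $s_j=s$ for all $j$. For $i=0,\dots,I-1$, run $\lfloor68\cdot2^i\sqrt\kappa\rfloor$ steps of FISTA on $F_\rho$ with $\rho=4^{i+1}L$, starting from the current $\mathbf s$. Then set $s=\bar s$.
>
> (b) Except in the last phase, average the unprojected variables $s-\nabla g_j(s)/L$ in an open exchange, and set $d_j=\nabla g_j(s)-\nabla g(s)$.
>
> IV: **Output:** $s$.

**Theorem 1.** Let $\kappa\ge10$, $m\ge0$ and $\tau=T/((m+1)\sqrt\kappa)\ge1000$. Then

$$\Big(\frac1{32000\,\tau\min\{m+1,\ln\tau\}}\Big)^{m+1}\le e(T,m)\le\Big(\frac{816}\tau\Big)^{m+1}.\tag{2}$$

The upper bound is attained by Algorithm 1.

In particular, $e(T,m)=\Theta((\sqrt\kappa/T)^{m+1})$ for fixed $m$. Moreover, $\ln(1/e(T,m))\sim(m+1)\ln\tau$ as $\tau\to\infty$, uniformly in $m$ and $\kappa$.

**Corollary 1.** Let $\kappa\ge10$. If $e(T,m(T))\le Ce^{-cT/\sqrt\kappa}$ for all $T$, with constants $c,C>0$, then

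$$\liminf_{T\to\infty}\frac{m(T)}T\ge\frac{c'}{\sqrt\kappa},$$

where $c'>0$ depends only on $c$. Thus, $m(T)=o(T)$ excludes every dimension-independent linear rate. Conversely, if $m+1=\lfloor T/(2000\sqrt\kappa)\rfloor\ge1$, then $e(T,m)\le2^{-(m+1)}$.

**Corollary 2.** For every black-box algorithm with $T\ge1$ iterations and no open exchange, there is a problem with $0\in S_0$, $g_j(s)=\frac12\|s-b_j\|^2$ and $\|b_j\|\le1$ on which

$$\mathbb E\|\hat s-s^*\|\ge\frac1{400(T+1)}.$$

The proofs are given in Subsection 3.3.

**Remark 1.** The problems in Corollary 2 are solved exactly by one open exchange followed by one projection, since $s^*=P_{S_0}(\bar b)$. For these costs, a gradient difference is a difference of iterates, and a constrained local ADMM subproblem is a single projection. Therefore, Corollary 2 applies to PG-EXTRA, NIDS and distributed ADMM, including variants with momentum, restarts or adaptive parameters.

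**Remark 2.** The lower bounds hold on every communication graph, because Definition 1 allows broadcasting. Algorithm 1 can be run on any connected undirected graph by averaging along a spanning tree, and partial averages of feasible points are feasible. Here $T$ counts projections per agent and not single-hop transmissions.

### 3.3 Convergence analysis

Theorem 1 rests on two lemmas, both proven in Appendix A. The first describes one phase of Algorithm 1.

**Lemma 4.** Suppose that Assumption 1 holds and that a phase starts with $s\in S_0$, $\sum_jd_j=0$ and

$$g(s)-g^*\le\Delta,\qquad\frac1M\sum_j\|\nabla g_j(s)-d_j-\nabla g(s)\|^2\le2L\Delta.$$

Then the phase takes at most $68\cdot2^I\sqrt\kappa$ iterations and ends at a feasible point with gap at most $36\cdot4^{-I}\Delta$.

The second is the main step of this work.

**Lemma 5.** Let $\kappa\ge10$, $T\ge1$, $m\ge0$, and let $h\ge\sqrt\kappa/40$ be an integer. With $R=m+1+\lfloor T/h\rfloor$,

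$$e(T,m)\ge\frac14\Big(\frac{\sqrt\kappa}{400h}\Big)^R.\tag{3}$$

If $R=1$ and $\mu=D=1$, the bound already holds for costs $\|s-b_j\|^2-\|b_j\|^2$ with $\|b_j\|\le\sqrt\kappa/4$.

**Proof of Theorem 1.** Choose $I$ with $2^I\le\tau/68<2^{I+1}$, so that $m+1$ phases take at most $T$ iterations. By Assumption 2, Lemma 4 applies to the first phase with $\Delta=\mu D^2/2$. In later phases, the left side of its second condition is zero. Hence, the final gap is at most $(36\cdot4^{-I})^{m+1}\mu D^2/2$. Strong convexity gives

$$\|\hat s-s^*\|\le(6\cdot2^{-I})^{m+1}D\le(816/\tau)^{m+1}D.$$

For the lower bound, first take $h=T+1\le2T$ in (3). Then $R=m+1$ and

$$e(T,m)\ge\tfrac14\big(800(m+1)\tau\big)^{-(m+1)}.$$

Next, put $\lambda=\ln\tau$ and take $h=\lceil\lambda\tau\sqrt\kappa\rceil$. Then $R\le(m+1)(1+1/\lambda)$ and $400h/\sqrt\kappa\le800\lambda\tau$. Since $(800\lambda\tau)^{1/\lambda}\le10$ for $\tau\ge1000$,

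$$e(T,m)\ge\tfrac14(8000\lambda\tau)^{-(m+1)}.$$

The two estimates yield (2). ∎

**Proof of Corollary 1.** Let $\varphi=\liminf m(T)/T$. Taking logarithms in (3) and dividing by $T$ gives

$$\frac c{\sqrt\kappa}\le\Big(\varphi+\frac1h\Big)\ln\frac{400h}{\sqrt\kappa}.$$

Choose $A\ge1$ with $\ln(800A)/A\le c/2$, and take $h=\lceil A\sqrt\kappa\rceil$. Then $\varphi\ge c/(2\sqrt\kappa\ln(800A))$. The converse follows from (2) with $\tau\ge2000$. ∎

**Proof of Corollary 2.** Use the last statement of Lemma 5 with $\kappa=16$, $m=0$ and $h=T+1$. Rescaling the costs and adding the constants $\|b_j\|^2$, which the controller can compute, do not change the model. ∎

**Remark 3.** The restrictions of the model matter. If an interior point $s$ of $S_0$ were supplied, then $s-\alpha\nabla g_j(s)$ would be a feasible message for small $\alpha$ and would reveal the gradient. The proof shows that such a point cannot be found in time, even by random queries. Likewise, arbitrary operations on private coordinates would allow a gradient to be encoded in the digits of a feasible point. Finally, the dimension of the hard problem grows with $T$, so rates that depend on the dimension are not excluded.

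## 4 An example in the plane

For the standard algorithms, linear convergence fails even on a fixed problem. Let $M=2$, $1<p<2$, $c>0$, and

$$S_0=\{(a,b):b\ge|a|^p/p\},\qquad g_{1,2}(s)=\tfrac12\|s-(\pm c,-1)\|^2.$$

Then $s^*=0$. Let $W$ be the doubly-stochastic $2\times2$ matrix with off-diagonal entries $w\in(0,1)$. With $\nabla\mathbf G(l)$ denoting the stacked local gradients, consider

$$\begin{aligned}\mathbf s(l+1)&=P_{S_0^2}\big(\mathbf s(l)-\alpha\nabla\mathbf G(l)-\vartheta(\mathbf I-W)\mathbf s(l)-\mathbf v(l)\big),\\ \mathbf v(l+1)&=\mathbf v(l)+\beta(\mathbf I-W)\mathbf s(l+1),\end{aligned}\tag{4}$$

where $\mathbf s(0)=\mathbf v(0)=0$. For $\vartheta=0$, this is the classical projection iteration (6) of [10]. Subtracting consecutive projection inputs shows that $\vartheta=\beta=\frac12$ gives PG-EXTRA. On the present costs, $\vartheta=\frac{1-\alpha}2$ and $\beta=\frac12$ give NIDS, in the form [4, Eq. (9)].

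**Proposition 1.** Fix $\alpha,\beta>0$ and $\vartheta\in\mathbb R$. For every sufficiently small $c>0$, iteration (4) satisfies $\|s_j(l)-s^*\|=\Theta(l^{-1/(2-p)})$ as $l\to\infty$.

**Proof.** By symmetry, $s_{1,2}(l)=(\pm a_l,b_l)$ and $v_{1,2}(l)=(\pm(\alpha c-\omega_l),0)$, where

$$\omega_0=\alpha c,\qquad\omega_{l+1}=\omega_l-2w\beta a_{l+1}.$$

Agent 1 projects $(u_l,-\lambda_l)$, where $u_l=\omega_l+\gamma a_l$, $\gamma=1-\alpha-2w\vartheta$ and $\lambda_l=\alpha-(1-\alpha)b_l$. If $u_l,\lambda_l>0$, then $a_{l+1}>0$, $b_{l+1}=a_{l+1}^p/p$ and

$$u_l=a_{l+1}+(\lambda_l+b_{l+1})a_{l+1}^{p-1}.$$

Let $r=1/(p-1)>1$. For $0<u_l\le1$ and $\lambda_l\in[\alpha/2,2\alpha]$, it follows that $a_{l+1}=\Theta(u_l^r)$, with constants independent of $c$.

We claim that $0<\omega_l\le\alpha c$, $0\le a_l\le\omega_l/(2+2|\gamma|)$ and $b_l=a_l^p/p$ for all $l$. This holds at $l=0$. If it holds at $l$ and $c$ is small, then $u_l\in[\omega_l/2,3\omega_l/2]$ and $\lambda_l\in[\alpha/2,2\alpha]$, so $a_{l+1}=\Theta(\omega_l^r)$. As $r>1$, a small $c$ ensures $\omega_{l+1}\ge\omega_l/2$ and the claim at $l+1$.

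Consequently, $\omega_{l+1}^{1-r}-\omega_l^{1-r}=\Theta(1)$. Hence, $\omega_l=\Theta(l^{-1/(r-1)})$ and $a_l=\Theta(l^{-r/(r-1)})=\Theta(l^{-1/(2-p)})$. ∎

The exponent tends to 1 as $p\to1$. In contrast, this example has $L=\mu$, and the indirect projection algorithm of [10] converges linearly on it for the step-sizes given there.

## 5 Conclusion

For black-box algorithms in unrestricted dimension, this paper has shown that infeasible messages are necessary for linear convergence under a common set constraint. For $\kappa\ge10$, each open exchange improves the optimal error by one power of $\sqrt\kappa/T$, and the accelerated rate needs one such exchange in every $\Theta(\sqrt\kappa)$ iterations. Two matters are left open: the factor $\min\{m+1,\ln\tau\}$ between the bounds in (2), and the optimal number of single-hop transmissions on a given graph.

## Appendix A

Lemmas 3 and 4 are proven first. The hard problem is then constructed and studied in Lemmas 6–8, from which Lemma 5 follows.

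**Proof of Lemma 3.** Let $\mathcal A$ be the span of the earlier type I answers and type II arguments. The earlier queries determine $U$ on $\mathcal A$. By invariance of the uniform distribution, the restriction of $U$ to $\mathcal A^\perp$ is, conditionally on the past, a uniform isometry onto $(U\mathcal A)^\perp$. Hence, $U$ can be generated query by query.

For the $i$th type I query, write $u=u'+u''$ with $u'\in U\mathcal A$ and $u''\perp U\mathcal A$. Then $U^{\mathrm T}u'\in\mathcal A$. If $u''\ne0$, then $U^{\mathrm T}u''/\|u''\|$ is uniform on the unit sphere of $\mathcal A^\perp$. Generate it by normalizing the projection on $\mathcal A^\perp$ of the $i$th column of $\Xi$, which is independent of the past. Use separate randomness for type II answers and for completing $U$ at the end. By induction, $\mathcal A$ stays in the stated span. ∎

**Proof of Lemma 4.** Introduce

$$B_j(x)=g_j(x)-g_j(s^*)-\nabla g_j(s^*)^{\mathrm T}(x-s^*),\qquad\zeta_j=\nabla g_j(s^*)-d_j-\nabla g(s^*).$$

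Smoothness and convexity give $\|\nabla B_j\|^2\le2LB_j$, and optimality of $s^*$ gives $\frac1M\sum_jB_j(s)\le\Delta$. The vector $\zeta_j$ is the sum of $\nabla g_j(s)-d_j-\nabla g(s)$ and the centered version of $-\nabla B_j(s)$. Therefore, $\sum_j\zeta_j=0$ and $\frac1M\sum_j\|\zeta_j\|^2\le8L\Delta$.

For $\mathbf s\in S_0^M$, define the nonnegative quantities

$$B=\frac1M\sum_jB_j(s_j)+\nabla g(s^*)^{\mathrm T}(\bar s-s^*),\qquad\Gamma=\frac1M\sum_j\|s_j-\bar s\|^2.$$

By Young's inequality,

$$F_\rho(\mathbf s)-g^*=B+\frac1M\sum_j\zeta_j^{\mathrm T}(s_j-\bar s)+\frac\rho2\Gamma\ \ge\ B+\frac\rho4\Gamma-\frac{8L\Delta}\rho.\tag{5}$$

Put $\rho_i=4^iL$ and $\Delta_i=4^{-i}\Delta$. We show that $F_{\rho_i}(\mathbf s)\le g^*+\Delta_i$ after $i$ runs of FISTA. This holds for $i=0$. If it holds for $i$, then (5) gives

$$B+\rho_i\Gamma/4\le9\Delta_i.\tag{6}$$

Hence, $F_{\rho_{i+1}}(\mathbf s)=F_{\rho_i}(\mathbf s)+\frac32\rho_i\Gamma\le g^*+55\Delta_i$. Also, $g^*-2\Delta_i\le\min F_{\rho_{i+1}}\le g^*$, by (5) and by evaluation at $(s^*,\dots,s^*)$. The next run thus starts with a gap of at most $57\Delta_i$. Since $L+\rho_{i+1}\le5\cdot4^iL$, Lemma 2 multiplies this gap by at most $20/68^2<1/228$. This completes the induction.

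Finally, smoothness and $\|\nabla B_j\|^2\le2LB_j$ give $B_j(\bar s)\le2B_j(s_j)+L\|\bar s-s_j\|^2$. By (6) with $i=I$,

$$g(\bar s)-g^*\le2B+L\Gamma\le36\Delta_I.$$

Step (a) takes at most $68(2^I-1)\sqrt\kappa$ iterations, and step (b) takes one. ∎

We now construct the hard problem. Its starting point is the chain of terms $|x_i-x_{i+1}|$ used in [12, 13]. On the cone of decreasing sequences these terms are linear, so the nonsmoothness can be moved into one common set. Each agent receives a large oscillating linear term, which cancels in the average but prevents a projection from revealing more than four new coordinates. Auxiliary blocks protect the chain against random queries. The chain is divided into $R$ levels, and an open exchange uncovers only one of them.

By scaling, take $\mu=D=1$. Put

$$k=4h+1,\quad K=R(2k+1),\quad q=\frac{\sqrt\kappa}{10k}\le1,\quad\delta=\frac{(q/8)^R}{32K^2\sqrt\kappa},\quad\theta=\frac\delta{2\sqrt\kappa},$$

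$$Q=2MT+1,\qquad N=\lceil2KQ(Q+K+1)/\theta^2\rceil,\qquad n=K(N+1).$$

A point of $\mathbb R^n$ is written as $z=(x,y)$, with $x\in\mathbb R^K$ and $y=(y_1,\dots,y_K)$, $y_i\in\mathbb R^N$. Vectors of $\mathbb R^K$ are identified with points having $y=0$. With $x_{K+1}=0$, define the closed convex cone

$$S_0=\{(x,y):\|y_i\|\le\eta_i(x_i-x_{i+1}),\ i=1,\dots,K\},\qquad\eta_i=\frac{K+1-i}{4K^2}.$$

On $S_0$, there holds $x_1\ge\dots\ge x_K\ge0$. Summation by parts shows that

$$(b,f)\in S_0^\circ\iff b[i]+\eta_i\|f_i\|\le0\ \text{ for all }i.\tag{7}$$

Let $o_r=(r-1)(2k+1)$. Level $r$ consists of the indices $o_r+1,\dots,o_{r+1}$. Define $p_r\in\mathbb R^K$ through its partial sums: $p_r[i]=(-1)^{i-o_r}$ for $o_r<i<o_r+k$, and $p_r[i]=0$ otherwise. Then $p_r$ is supported on the first $k$ indices of level $r$, its entries sum to zero, and $\|p_r\|^2\le4k$.

Choose $\sigma_j\in\{-1,1,2\}$ with $\sum_j\sigma_j=0$, which is possible for $M\ge2$. Set

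$$a_r=\frac1{\sqrt k}\sum_{i=k+1}^{2k}e_{o_r+i},\qquad c_{j,r}=q\sqrt k\,(e_{o_{r+1}}+\sigma_jp_r),\qquad\ell_{j,r}=a_{r-1}-c_{j,r}\ \ (r\ge2).$$

Then $\|c_{j,r}\|\le5kq=\sqrt\kappa/2$ and $\|\ell_{j,r}\|^2\le1+\kappa/4\le\kappa$. For fixed $j$, the vectors $\ell_{j,r}$ have disjoint supports. The costs are

$$g_j(z)=\|z\|^2-c_{j,1}^{\mathrm T}z+\frac12\sum_{r=2}^R\big[\ell_{j,r}^{\mathrm T}z-\delta\|z\|\big]_+^2.\tag{8}$$

**Lemma 6.** This problem satisfies Assumptions 1 and 2 with $\mu=D=1$ and $L=\kappa$. Moreover, there is a point $z^0$ with zero $y$-part such that

$$a_R^{\mathrm T}z^0\ge(q/8)^R,\qquad\|s^*-z^0\|\le(q/8)^R/16.$$

**Proof.** Write $\hat z=z/\|z\|$. A summand $\frac12[\ell^{\mathrm T}z-\delta\|z\|]_+^2$ has the gradient

$$[\ell^{\mathrm T}z-\delta\|z\|]_+(\ell-\delta\hat z),\tag{9}$$

taken as zero at $z=0$. This map is positively homogeneous and locally Lipschitz away from zero, hence Lipschitz. Almost everywhere, the Hessian is either zero or

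$$(\ell-\delta\hat z)(\ell-\delta\hat z)^{\mathrm T}-\delta(\ell^{\mathrm T}\hat z-\delta)(\mathbf I-\hat z\hat z^{\mathrm T}),\qquad\text{with }\ell^{\mathrm T}\hat z>\delta.$$

It thus lies between $-\delta\sqrt\kappa\,\mathbf I$ and $2\ell\ell^{\mathrm T}+2\delta^2\mathbf I$. Since the supports are disjoint, the eigenvalues of $\nabla^2g_j$ lie between $2-R\delta\sqrt\kappa\ge1$ and $2+2(1+\kappa/4)+2R\delta^2\le\kappa$. This gives Assumption 1.

Next, $g(0)=0$ and $\|\nabla g_j(0)\|^2\le\kappa/4$. On $S_0$, we have

$$g(z)\ge\|z\|^2-q\sqrt k\,x_{2k+1}\ge\|z\|^2-\|z\|\ge-\tfrac14.$$

This gives Assumption 2.

Let $g^0$ be the average cost with $\delta$ replaced by zero. For $z\in S_0$, put $w_r=\sqrt k\,x_{o_{r+1}}$ and $\gamma=2+1/k$. Monotonicity of $x$, Jensen's inequality and $\sum_j\sigma_j=0$ yield

$$g^0(z)\ge\Phi(w):=\gamma\sum_{r=1}^Rw_r^2-qw_1+\frac12\sum_{r=2}^R[w_{r-1}-qw_r]_+^2.$$

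Equality holds when $y=0$ and $x$ is constant on each level. Where all brackets are positive, the condition $\nabla\Phi=0$ reads

$$\chi_rw_r=q(w_{r-1}+w_{r+1}),\qquad w_0=1,\quad w_{R+1}=0,$$

with $\chi_r=2\gamma+\mathbb 1_{r<R}+q^2\mathbb 1_{r>1}\in[4,8]$. Define $t_{R+1}=0$ and $t_r=q/(\chi_r-qt_{r+1})$. Backward induction gives $q/8\le t_r\le q/3$ for $r\le R$.

The vector $w_r=t_1\cdots t_r$ solves these equations. It is positive and decreasing, and it makes all brackets positive. Hence, it minimizes the convex function $\Phi$. The corresponding point $z^0$, constant on each level and with $y=0$, minimizes $g^0$ on $S_0$. It satisfies $a_R^{\mathrm T}z^0=w_R\ge(q/8)^R$ and $\|z^0\|\le1$.

Finally, (9) gives $\|\nabla g(z^0)-\nabla g^0(z^0)\|\le2R\delta\sqrt\kappa\le(q/8)^R/16$. Adding the optimality conditions at $s^*$ and $z^0$, and using the 1-strong convexity of $g$, bounds $\|s^*-z^0\|$ by the same number. ∎

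Let $\Xi$ be an $n\times Q$ standard normal matrix. Denote its rows belonging to $x$ by $X$, and those belonging to $y_i$ by $Y_i$. Call $\Xi$ *regular* if

$$\sqrt K\,\|X\|_F\le\theta\sqrt N\qquad\text{and}\qquad\|Y_i^{\mathrm T}Y_i/N-\mathbf I\|\le\theta\ \text{ for all }i.$$

We have $\mathbb E\|X\|_F^2=KQ$ and $\mathbb E\|Y_i^{\mathrm T}Y_i/N-\mathbf I\|_F^2=Q(Q+1)/N$. By Markov's inequality and the choice of $N$, the matrix $\Xi$ is regular with probability at least $1/2$.

Fix a regular $\Xi$, and define the subspaces

$$\mathcal E_t=\{(x,y):x_i=0,\ y_i=0\ \text{ for }i>t\},\qquad\mathcal V_t=\mathcal E_t+\operatorname{range}\Xi.$$

If $(x,y)\in\mathcal E_t+\Xi\lambda$ and $\nu=\sqrt N\|\lambda\|$, then regularity gives

$$\sum_{i>t}|x_i|\le\theta\nu,\qquad\big|\,\|y_i\|-\nu\,\big|\le\theta\nu\quad(i>t).\tag{10}$$

In Lemmas 7 and 8, let $r\le R$ and $o_r\le t\le o_r+k-5$, and put

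$$\mathcal V_{j,t}=\mathcal V_t+\operatorname{span}\{c_{j,r}\}.$$

**Lemma 7.** The gradient $\nabla g_j$ maps $\mathcal V_{j,t}$ into itself.

**Proof.** Let $z=(x,y)\in\mathcal V_{j,t}$, and let $\nu$ correspond to its $\mathcal V_t$-part. For $r'>r$, the support of $\ell_{j,r'}$ lies beyond $t$ and is disjoint from that of $c_{j,r}$. By (10),

$$\ell_{j,r'}^{\mathrm T}z\le\sqrt\kappa\,\theta\nu=\delta\nu/2\le\delta\|y_K\|\le\delta\|z\|.$$

These summands therefore have zero gradient. By (9), $\nabla g_j(z)$ is a combination of $z$, $c_{j,1}$ and the vectors $\ell_{j,r'}$ with $r'\le r$. All of them lie in $\mathcal V_{j,t}$. ∎

**Lemma 8.** If $u\in\mathcal V_{j,t}$, then $P_{S_0}(u)\in\mathcal E_{t+4}$. If in addition $u\in S_0$, then $u\in\mathcal E_t$.

**Proof.** Write $u=(b,f)=u'+\beta c_{j,r}$ with $u'\in\mathcal V_t$, and let $\nu$ correspond to $u'$ in (10). All partial sums of $e_{o_{r+1}}+\sigma_jp_r$ lie in $[-|\sigma_j|,|\sigma_j|]$. At the indices $t+1,\dots,t+4$, they alternate between the two endpoints. Hence, whatever the sign of $\beta$, there is $i_0\in\{t+1,t+2\}$ such that $\beta c_{j,r}[i]$ is maximal at both $i_0$ and $i_1=i_0+2$. With (10), this gives

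$$b[i]\le\min\{b[i_0],b[i_1]\}+\theta\nu\qquad(i>t).\tag{11}$$

Let $s=(x,y)$ be the projection of $u$ on the cone $S_0\cap\mathcal E_{t+4}$. By Lemma 1, $(u-s)^{\mathrm T}s=0$ and

$$b[i]-x[i]+\eta_i\|f_i-y_i\|\le0\qquad(i\le t+4).\tag{12}$$

Put $H_i=b[i]+\eta_i\|f_i\|$. By Lemma 1 and (7), it suffices to show that $H_i\le x[K]$ for all $i>t+4$, since then $s=P_{S_0}(u)$.

Suppose that $H_i>x[K]$ for some $i>t+4$. Inequality (12) at $i_0$ gives $b[i_0]\le x[i_0]\le x[K]-x_{i_1}$. Using (10), (11), $\eta_i\le1/(4K)$ and $\theta\le1/(32K^2)$, we obtain

$$x_{i_1}<H_i-b[i_0]\le\theta\nu+\eta_i(1+\theta)\nu\le\frac\nu{2K}.$$

Inequality (12) at $i_1$, together with $\|y_{i_1}\|\le\eta_{i_1}x_{i_1}$, then gives

$$H_{i_1}\le x[K]+\eta_{i_1}^2x_{i_1}<H_i+\frac\nu{32K^3}.$$

On the other hand, $\eta_{i_1}-\eta_i\ge1/(4K^2)$, so (10) and (11) yield

$$H_{i_1}-H_i\ge-\theta\nu+\eta_{i_1}(1-\theta)\nu-\eta_i(1+\theta)\nu\ge\Big(\frac1{4K^2}-2\theta\Big)\nu\ge\frac{3\nu}{16K^2}.$$

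These inequalities contradict each other, also when $\nu=0$. This proves the first statement.

If $u\in S_0$, then $u=P_{S_0}(u)\in\mathcal E_{t+4}$. Thus $f_K=0$, and (10) forces $\nu=0$. The coordinate $b_{o_{r+1}}=\beta q\sqrt k$ must also vanish, so $\beta=0$ and $u\in\mathcal E_t$. ∎

**Proof of Lemma 5.** Fix an algorithm, and run it on the set $US_0$ and the costs $g_j(U^{\mathrm T}\cdot)$, where $U$ is a uniform orthogonal matrix. By Lemma 6, this problem satisfies Assumptions 1 and 2 for every $U$.

Represent each listed vector as $Uz$, and keep track of $z$. Linear combinations, gradients, projections and all scalar information can be computed from the vectors $z$ without using $U$. Publishing a vector is a type II query. Each vector added by the controller, and the output, is a type I query, and there are at most $Q$ of these. Apply Lemma 3, and suppose that $\Xi$ is regular.

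We maintain a level $r$ and an index $t\in\{o_r,o_r+4,\dots,o_r+4(h-1)\}$ such that, between iterations,

- all public vectors lie in $\mathcal V_t$;
- all vectors of agent $j$ lie in $\mathcal V_{j,t}$.

Initially, $r=1$ and $t=0$. Step 1 of an iteration preserves these properties by Lemma 3. Step 2 preserves them by Lemma 7 and the second statement of Lemma 8. By the first statement of Lemma 8, they hold after step 3 with $t$ increased by 4.

If $t$ has now reached $o_r+4h$, or if an open exchange is called, set $t=o_{r+1}$ and increase $r$ by one. The properties still hold, because $c_{j,r}\in\mathcal E_{o_{r+1}}$ for all $j$. Each increase of $r$ needs either an open exchange or $h$ iterations spent on that level. Hence, there are at most $m+\lfloor T/h\rfloor=R-1$ increases, and $r\le R$ throughout.

By Lemma 3, the output $z=U^{\mathrm T}\hat s=(x,y)$ lies in $\mathcal V_t$ with $t<o_R+k$. The support of $a_R$ lies beyond $t$, and $z^0$ has zero $y$-part. Therefore, (10) gives

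$$|a_R^{\mathrm T}z|\le\theta\nu\le2\theta\|y_K\|\le2\theta\|z-z^0\|.$$

Since $\|a_R\|=1$, Lemma 6 yields $(q/8)^R\le a_R^{\mathrm T}z^0\le(1+2\theta)\|z-z^0\|$. Consequently,

$$\|z-s^*\|\ge\Big(\frac1{1+2\theta}-\frac1{16}\Big)\Big(\frac q8\Big)^R\ge\frac12\Big(\frac q8\Big)^R.$$

This holds with probability at least $1/2$. Averaging over $U$ shows that, for some fixed $U$, the expected error is at least $\frac14(q/8)^R$. As $k\le5h$, we have $q/8\ge\sqrt\kappa/(400h)$, which proves (3).

If $R=1$, the costs (8) equal $\|z-b_j\|^2-\|b_j\|^2$ with $b_j=c_{j,1}/2$. This form is preserved by rotation, which proves the last statement. ∎
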